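\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\tN}{\tilde N}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Lipschitz mean-field backward stochastic differential equations with jumps and the integrability of the terminal value}
\author{Claude}
\date{Autonomous unpublished manuscript}

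\begin{abstract}
This paper concerns mean-field backward stochastic differential equations (mean-field bsde's)
\[
dY(t)=-f\big(t,\Theta(t),\EE[\varphi(t,\Theta(t))]\big)dt+Z(t)dB(t)+\textstyle\int_{\RR_0}K(t,\zeta)\tN(dt,d\zeta),\qquad Y(T)=\xi,
\]
where $\Theta=(Y,Z,K)$, the coefficients are Lipschitz, and $\xi$ need not be square integrable. Suppose that the dependence on $K$ is Lipschitz for weighted $L^1(\nu)$ norms with weights in $L^2(\nu)$. We give a necessary and sufficient condition on a law $F$ for all equations with given Lipschitz data to be solvable whenever $|\xi|$ has law $F$. The condition is an integral test against the solutions of two linear forward equations, and the solution is unique in a weighted class (D). For bounded weights we compute the threshold. It is an exact moment condition if $K$ enters only through the mean-field term, and otherwise we find the critical constant $c$ in the scale $L\exp(c\log L/\log\log L)$. If the driver is only known to be Lipschitz for the $L^2(\nu)$ norm and $\nu$ is not purely atomic, square integrability is the optimal condition on the law.
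\end{abstract}
\maketitle

\section{Introduction}

Adjoint equations in mean-field control, and recursive utilities that depend on population averages, lead to equations of the type
\begin{equation}\label{bsde}
\begin{cases}
dY(t)=-f\big(t,\Theta(t),\EE[\varphi(t,\Theta(t))]\big)dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tN(dt,d\zeta),\quad t\in[0,T],\\
Y(T)=\xi,
\end{cases}
\end{equation}
with $\Theta(t)=(Y(t),Z(t),K(t,\cdot))$. Agram, Hu and \O ksendal \cite[Theorem 3.3]{AHO} proved existence and uniqueness for Lipschitz $f,\varphi$ and $\xi\in L^2$. We ask which laws of the terminal value can be allowed.

The square integrable theory is due to Pardoux and Peng \cite{PP}, to Tang and Li \cite{TL} and Barles \textit{et al} \cite{BBP} with jumps, and to Buckdahn \textit{et al} \cite{BLP} in the mean-field case. For mean-field equations with jumps see also Li \cite{Li}, Feng and Garry \cite{FG} and, for quadratic-exponential drivers, Jiang \textit{et al} \cite{JLS2}. Without a mean-field term, data in $L^p$, $p>1$, were treated by Briand \textit{et al} \cite{BDHPS}, and with jumps by Yao \cite{Yao} and Kruse and Popier \cite{KP}.

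Much more is known for scalar Brownian equations with Lipschitz constant $\beta$ in $z$. Hu and Tang \cite{HT}, Buckdahn \textit{et al} \cite{BHT} and Fan and Hu \cite{FH} showed that $L\exp(\mu\sqrt{2\log(1+L)})$-integrability suffices for $\mu\ge\beta\sqrt T$, but not for smaller $\mu$. Fan \textit{et al} \cite{FHT} showed that it cannot be weakened by an iterated logarithm. Ren \textit{et al} \cite{RTY} used instead uniform integrability under a family of Girsanov measures. Jiang \textit{et al} \cite{JLS} solved Brownian mean-field equations with $L^1$ data, for drivers of sublinear growth in $z$, and $L^1$ solutions of scalar equations with jumps are studied in \cite{L1J}. To our knowledge, the threshold for the full Lipschitz class has not been found when the driver depends on $K$ or on the law of $(Z,K)$.

Let $\beta_1$ and $\beta_2$ be the Lipschitz constants of $f$ and $\varphi$ in $z$. Let $f$ and $\varphi$ be $1$-Lipschitz in $k$ for the seminorms $\int\eta_1|k|d\nu$ and $\int\eta_2|k|d\nu$, where $0\le\eta_i\in L^2(\nu)$. The precise setting is Assumption \ref{ass}. Our results are as follows.

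\begin{itemize}
\item[(1)] All such equations are solvable, for all $\xi$ such that $|\xi|$ has a given law $F$, if and only if
\[
\int_0^1F^*(u)H^*(u)\,du<\infty .
\]
Here $*$ denotes the decreasing quantile function and $H$ is given by the linear equations \eqref{forward}. This is the main result, Theorem \ref{main}. No monotonicity in $k$ or in the mean-field term is assumed, and the jumps may have infinite activity.

\item[(2)] For bounded weights we make the test explicit (Theorem \ref{explicit}). If $\eta_1\ne0$, the critical constant in the scale $L\exp(c\log L/\log\log L)$ is $\log(1+\|\eta_1\|_\infty)$. If $\eta_1=0$, there are five regimes, each with an exact moment condition. For instance, if $\beta_1>0$ and $\eta_2\neq0$, the exact class is
\[
L\exp\big(\beta_1\sqrt{2T\log L}\big)\,\frac{\sqrt{\log L}}{\log\log L}.
\]
So an arbitrarily weak dependence on the law of $K$ makes the critical condition of \cite{FH} insufficient.

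\item[(3)] The underlying existence and uniqueness result (Theorem \ref{exist}) allows suprema of such seminorms, and so covers the $L^2(\nu)$-Lipschitz coefficients of \cite{AHO}. For that class, and $\nu$ not purely atomic, a finite second moment is the optimal condition on the law (Theorem \ref{L2}). A finer description of the dependence on $k$ is therefore needed in order to weaken it.
\end{itemize}

Necessity always refers to the whole class of equations with given Lipschitz data. A particular equation may be solvable under weaker conditions.

The use of a sublinear expectation, and of class (D) under a family of measures, is adapted from \cite{RTY}. Our densities have an additional inhomogeneous term, which accounts for the mean field. The main step is to dominate all of them by one random variable (Theorem \ref{comp}). It uses the propagation of convexity through a Kolmogorov equation, as in Bergenthum and R\"uschendorf \cite{BR}, and convex test functions with convex derivative, as in Bentkus \cite{Be} and Klein \textit{et al} \cite{KMP}.

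\section{A family of densities}

Let $B=(B_1,\dots,B_d)$ be a Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\RR_0$, $\RR_0=\RR\setminus\{0\}$, with L\'evy measure $\nu$. Let $\tN$ be the compensated measure and $(\cF_t)$ the augmented natural filtration. Random variables are $\cF_T$-measurable. We abbreviate $\int_{\RR_0}j(t,\zeta)\tN(dt,d\zeta)$ to $\int j\,d\tN$.

The \emph{Lipschitz data} are constants $\alpha,\beta_1,\beta_2\ge0$ and two nonempty bounded sets $E_1,E_2$ of nonnegative functions in $L^2(\nu)$. Constants $C$ depend only on these data, $\nu$ and $T$, unless other parameters have been fixed. For measurable $k$ put
\[
[k]_i=\sup_{\eta\in E_i}\int_{\RR_0}\eta\,|k|\,d\nu,\qquad i=1,2.
\]
A singleton $E_i$ gives a weighted $L^1$ seminorm. The set $\{\eta\ge0:\|\eta\|_2\le\rho\}$ gives $\rho\|k\|_{L^2(\nu)}$, as in \cite{AHO}. Adding the constraint $\eta\le\rho$ gives a multiple of the $L^1+L^2$ norm used in \cite{KP}.

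By Fatou's lemma, the supremum can be taken over a countable dense subset of $E_i$, and $[\,\cdot\,]_i$ is lower semicontinuous under $\nu$-a.e.\ convergence. A \emph{selection} is a predictable function $\eta_i(t,\zeta)$ with $\eta_i(t,\cdot)\in E_i$.

\begin{definition}
$\cX$ is the set of nonnegative processes $X$ with $X(0)=1$ and $dX=\sigma\,dB+\int j\,d\tN$, where for some selections $\eta_1,\eta_2$
\begin{equation}\label{bounds}
|\sigma(t)|\le\beta_1X(t-)+\beta_2,\qquad |j(t,\zeta)|\le\eta_1(t,\zeta)X(t-)+\eta_2(t,\zeta).
\end{equation}
We set
\[
\cE(\xi)=\sup_{X\in\cX}\EE[X(T)|\xi|],\qquad \LL=\Big\{\xi:\ \lim_{R\to\infty}\cE\big((|\xi|-R)_+\big)=0\Big\}.
\]
\end{definition}

By localization and Gronwall's lemma, each $X\in\cX$ is a martingale with $\EE[X(T)^2]\le C$. Also $1\in\cX$. Hence $\EE|\xi|\le\cE(\xi)\le C\|\xi\|_2$, and $\LL$ is a vector space containing $L^2$. From $|\xi_i|\le|\xi_i|\wedge R+(\xi-R)_+$ we get
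\begin{equation}\label{dct}
|\xi_i|\le\xi\in\LL\ \text{ and }\ \xi_i\to0\text{ a.s.}\quad\Longrightarrow\quad\cE(\xi_i)\to0 .
\end{equation}
With $W(u)=\sup\{\cE(\one_A):\PP(A)\le u\}$, Fubini's theorem gives
\begin{equation}\label{cake}
\cE\big((|\xi|-R)_+\big)\le\int_R^\infty W\big(\PP(|\xi|>x)\big)dx .
\end{equation}

The adjoint processes used below are vector valued and may change sign. The next lemma bounds them by elements of $\cX$.

\begin{lemma}\label{dom}
Let $X\in\cX$ and let $\tau\le T$ be a stopping time. Let $p$ be an $\RR^n$-valued process on $[\tau,T]$ with $|p(\tau)|\le X(\tau)$ and $dp=b\,dt+\sigma\,dB+\int j\,d\tN$. Suppose that, for some selections,
\[
|b|\le(1+\alpha)(1+|p|),\qquad|\sigma|\le\beta_1(1+|p|)+\beta_2,\qquad|j|\le\eta_1(1+|p(t-)|)+\eta_2 .
\]
Then there is $X'\in\cX$ with $|p|\le CX'$ on $[\tau,T]$.
\end{lemma}

\begin{proof}
The function $s(x)=\sqrt{1+|x|^2}$ is $1$-Lipschitz, its Hessian is at most $I/s(x)$, and
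\[
s(x+j)-s(x)-\langle\nabla s(x),j\rangle\le|j|^2/(2s(x)).
\]
Put $S=1+s(p)\ge1+|p|$. By It\^o's formula, the drift of $S$ is at most $cS$ for a constant $c\geq0$. The integrands of its local martingale part $M$ are bounded by $\beta_1S+\beta_2$ and $\eta_1S(t-)+\eta_2$. Define
\[
X'(t)=\tfrac13\Big(2+X(t\wedge\tau)+\int_{t\wedge\tau}^te^{-cr}dM(r)\Big).
\]
Since $S(\tau)\le2+X(\tau)$, we have $3X'(t)\ge e^{-ct}S(t)$ on $[\tau,T]$. On $[0,\tau]$ we have $3X'\ge X$. These two inequalities give \eqref{bounds} for $X'$, and also $|p|\le3e^{cT}X'$.
\end{proof}

\section{Mean-field bsde's}

\subsection{Existence and uniqueness}
We use the following spaces.
\begin{itemize}
\item $\mathcal K$ is the space of measurable $k:\RR_0\to\RR^n$ with $[k]_1+[k]_2<\infty$. It contains $L^2(\nu)$. For $\theta=(y,z,k)\in\RR^n\times\RR^{n\times d}\times\mathcal K$ we write
\[
\|\theta\|_*=|y|+(\beta_1+\beta_2)|z|+[k]_1+[k]_2 ,
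\]
with Euclidean norms for vectors and matrices.
\item $\cD$ is the space of adapted c\`adl\`ag processes $Y$ such that $XY$ is of class (D) for every $X\in\cX$. That is, the variables $X(\tau)Y(\tau)$, over all stopping times $\tau\le T$, are uniformly integrable. It contains every adapted c\`adl\`ag $Y$ with $\sup_t|Y(t)|\in L^2$.
\item $V_0$ is a nonempty closed convex subset of a separable Banach space $(V,\|\cdot\|)$.
\end{itemize}

The coefficients $f(t,\theta,m)\in\RR^n$, $m\in V_0$, and $\varphi(t,\theta)\in V_0$ may be random. We assume that substituting predictable arguments in them gives progressively measurable processes.

\begin{definition}\label{sol}
A \emph{solution} of \eqref{bsde} is a triplet $\Theta=(Y,Z,K)$, with $Y$ adapted and c\`adl\`ag and $Z,K$ predictable, such that
\begin{equation}\label{loc}
\int_0^T\Big(\|\Theta(t)\|_*+|Z(t)|^2+\int_{\RR_0}|K(t,\zeta)|^2\wedge|K(t,\zeta)|\,\nu(d\zeta)\Big)dt<\infty\quad\text{a.s.},
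\end{equation}
$\EE\int_0^T\|\varphi(t,\Theta(t))\|dt<\infty$, and \eqref{bsde} holds.
\end{definition}

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(a)] $\int_0^T|f(t,0,m_0)|dt\in\LL$ for some $m_0\in V_0$, and $\EE\int_0^T\|\varphi(t,0)\|dt<\infty$.
\item[(b)] $|f(t,\theta,m)-f(t,\theta',m')|\le\alpha|y-y'|+\beta_1|z-z'|+[k-k']_1+\|m-m'\|$.
\item[(c)] $\|\varphi(t,\theta)-\varphi(t,\theta')\|\le\alpha|y-y'|+\beta_2|z-z'|+[k-k']_2$.
\end{itemize}
\end{assumption}

The constant $1$ in front of $\|m-m'\|$ is only a normalization of the norm of $V$.

\begin{theorem}\label{exist}
Let Assumption \ref{ass} hold and let $|\xi|\in\LL$. Then \eqref{bsde} has exactly one solution with $Y\in\cD$. It satisfies $\sup_\tau\cE(Y(\tau))+\EE\int_0^T\|\Theta(t)\|_*dt<\infty$.
\end{theorem}

We first prove an estimate.

\begin{lemma}\label{est}
Let $\Theta$ satisfy \eqref{loc}, with $Y\in\cD$ and $dY=-g\,dt+Z\,dB+\int K\,d\tN$. Suppose that
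\[
|g|\le\alpha|Y|+\beta_1|Z|+[K]_1+h,
\]
where $h\ge0$ is progressively measurable and $\cE(\int_0^Th\,dt)<\infty$. Then
\begin{equation}\label{est1}
\sup_\tau\cE(Y(\tau))+\EE\int_0^T\|\Theta(s)\|_*ds\le C\,\cE\Big(|Y(T)|+\int_0^Th(s)ds\Big).
\end{equation}
If $Y(T)=0$ and $h$ is deterministic, then for all $t\in[0,T]$
\begin{equation}\label{est2}
\EE\int_t^T\|\Theta(s)\|_*ds\le C\int_t^T\sqrt{s-t}\;h(s)ds .
\end{equation}
\end{lemma}

\begin{proof}
Take predictable versions of $g$ and $h$, and fix $\varepsilon>0$. Let $\eta_i(t,\cdot)$ be the first element of a fixed dense sequence in $E_i$ with $\int\eta_i|K(t,\cdot)|d\nu\ge[K(t,\cdot)]_i-\varepsilon$. This defines selections, up to a null set. Put
\[
D=\alpha|Y(t-)|+\beta_1|Z|+\int\eta_1|K|d\nu+h+\varepsilon,\qquad e=g/D,
\]
so that $|e|\le1$. Write $\hat x=x/|x|$, with $\hat0=0$. Fix $X\in\cX$, a stopping time $\tau$, and an $\cF_\tau$-measurable initial value with $|p(\tau)|\le X(\tau)$. On $[\tau,T]$ let $p$ solve the linear sde
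\[
dp=(\alpha\chi+1)\hat Y(t-)\,dt+(\beta_1\chi+\beta_1+\beta_2)\hat Z\,dB+\int(\eta_1\chi+\eta_1+\eta_2)\hat K\,d\tN,\qquad \chi=\langle p(t-),e\rangle .
\]
By Lemma \ref{dom}, $|p|\le CX'$ for some $X'\in\cX$.

We apply the product rule to $\langle p,Y\rangle$. The jump part of the covariation can be compensated, by \eqref{loc}. Since $\langle p(t-),g\rangle=\chi D$, the drift of $\langle p,Y\rangle$ equals
\[
-\chi D+\chi(D-h-\varepsilon)+|Y|+(\beta_1+\beta_2)|Z|+\int(\eta_1+\eta_2)|K|d\nu
\ \ge\ \|\Theta\|_*-2\varepsilon-|p|(h+\varepsilon).
\]
The process $|p||Y|\le CX'|Y|$ is of class (D). So we may localize, take expectations and remove the localization:
\begin{equation}\label{dual}
\EE\langle p(\tau),Y(\tau)\rangle+\EE\int_\tau^T\|\Theta\|_*ds\le\EE\Big[|p(T)||Y(T)|+\int_\tau^T|p|(h+\varepsilon)ds\Big]+2\varepsilon T .
\end{equation}
As $X'$ is a martingale, the right side is at most $C\,\EE[X'(T)(|Y(T)|+\int_0^Th\,ds)]+C\varepsilon$. Take $p(\tau)=X(\tau)\hat Y(\tau)$ and let $\varepsilon\to0$ to get \eqref{est1}.

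For \eqref{est2} take $\tau=t$ and $p(t)=0$. Gronwall's lemma gives $\EE|p(s)|^2\le C(s-t)$, and we insert this in \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\emph{Step 1: frozen mean-field term.} Fix $m\in L^1(0,T;V_0)$ and consider the bsde with driver $f(t,\theta,m(t))$. By \eqref{est1}, two solutions with $Y\in\cD$ have the same $Y$, hence the same $Z$ and $K$.

Put $f_0(t)=f(t,0,m(t))$, so that $\int_0^T|f_0|dt\in\LL$. For $R\in\mathbb N$ consider the terminal value $\xi\one_{|\xi|\le R}$ and the driver $f(t,\theta,m(t))-f_0(t)\one_{|f_0(t)|>R}$. The terminal value and the driver at $\theta=0$ are bounded, and the driver is Lipschitz on $\RR^n\times\RR^{n\times d}\times L^2(\nu)$. By \cite{TL,BBP} there is a solution $\Theta_R$ with $\sup_t|Y_R(t)|$, $Z_R$ and $K_R$ square integrable. For $R'>R$, \eqref{est1} gives
\begin{equation}\label{cauchy}
\sup_\tau\cE\big(Y_R(\tau)-Y_{R'}(\tau)\big)+\EE\int_0^T\|\Theta_R-\Theta_{R'}\|_*dt\le\delta_R,
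\end{equation}
where $\delta_R=C\cE(|\xi|\one_{|\xi|>R}+\int_0^T|f_0|\one_{|f_0|>R}dt)$. By \eqref{dct}, $\delta_R\to0$.

Using first passage times in \eqref{cauchy}, we get $\PP(\sup_t|Y_R-Y_{R'}|>\varepsilon)\le\delta_R/\varepsilon$. So $Y_R$ converges uniformly in probability to an adapted c\`adl\`ag $Y$ with $Y(T)=\xi$. By Fatou's lemma, $\EE[X(\tau)|Y_R(\tau)-Y(\tau)|]\le\delta_R$ for all $X\in\cX$ and all $\tau$. Hence $Y\in\cD$.

The drivers along $\Theta_R$ form a Cauchy sequence in $L^1(dt\times\PP)$. So the martingale parts $M_R$ of $Y_R$ converge in $L^1$ to a martingale $M$. Every local martingale in our filtration is a stochastic integral with respect to $B$ and $\tN$ \cite[Theorem III.4.34]{JS}. Thus $dM=Z\,dB+\int K\,d\tN$, and the last two terms in \eqref{loc} have finite integrals \cite[Theorem II.1.33]{JS}.

Burkholder's inequality \cite{Bu} states that $\lambda\PP([L]_T>\lambda^2)\le3\EE|L(T)|$ for a real martingale $L$. It shows that $[M_R-M]_T\to0$ in probability. Hence $\int_0^T|Z_R-Z|^2dt$ and $\iint(|K_R-K|^2\wedge1)N(dt,d\zeta)$ tend to $0$ in probability. The second process has jumps bounded by $1$, so by Lenglart's inequality its compensator tends to $0$ in probability too. Along a subsequence, therefore, $Z_R\to Z$ and $K_R\to K$ almost everywhere. Fatou's lemma and \eqref{cauchy} give $\EE\int_0^T\|\Theta_R-\Theta\|_*dt\le\delta_R$.

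We can now pass to the limit in the equation. Denote the solution by $\Theta^m$. It has the integrability stated in the theorem.

\emph{Step 2: fixed point.} By Step 1 and Assumption \ref{ass}, $\Phi(m)(t)=\EE[\varphi(t,\Theta^m(t))]$ maps the complete space $L^1(0,T;V_0)$ into itself. Its fixed points correspond exactly to the solutions of \eqref{bsde} with $Y\in\cD$.

Let $h=\|m-m'\|$ and $\Delta(s)=\EE\|\Theta^m(s)-\Theta^{m'}(s)\|_*$. By \eqref{est2},
\[
\int_{t\vee0}^T\Delta(s)ds\le C\int_{t\vee0}^T\sqrt{s-t}\,h(s)ds,\qquad-\infty<t\le T .
\]
Multiplying by $\lambda e^{\lambda t}$ and integrating in $t$, we obtain
\[
\int_0^Te^{\lambda s}\Delta(s)ds\le C\lambda^{-1/2}\int_0^Te^{\lambda s}h(s)ds .
\]
Since $\|\Phi(m)-\Phi(m')\|\le(1+\alpha)\Delta$, the map $\Phi$ is a contraction for the weight $e^{\lambda s}$ when $\lambda$ is large.
\end{proof}

\begin{remark}
Taking $V$ finite dimensional and $[\,\cdot\,]_i$ multiples of the $L^2(\nu)$ norm gives the equation of \cite{AHO}. For square integrable data their solution has $Y\in\cD$, so it is the one found here. The Appendix shows that $\cD$ cannot be replaced by the ordinary class (D).
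\end{remark}

\subsection{An extremal mean-field bsde}
The scalar equation
\begin{equation}\label{ext}
dY=-\big(\beta_1|Z|+[K]_1+\EE\big[\beta_2|Z|+[K]_2\big]\big)dt+Z\,dB+\int K\,d\tN,\qquad Y(T)=\xi,
\end{equation}
satisfies Assumption \ref{ass} with $\varphi(\theta)=\beta_2|z|+[k]_2$. The next result does not assume $Y\in\cD$.

\begin{proposition}\label{nec}
Let $\xi\ge0$. If \eqref{ext} has a solution with $Y$ of class (D), or with $Y$ bounded below, then $\cE(\xi)<\infty$.
\end{proposition}

\begin{proof}
The driver is nonnegative, so $Y$ is a local supermartingale. In both cases it is a supermartingale, and hence $Y\ge0$. Let $X\in\cX$. By \eqref{bounds}, the drift of $XY$ is at most
\[
-X(\beta_1|Z|+[K]_1)+|\sigma||Z|+\int|j||K|d\nu\le\varphi(\Theta).
\]
So $XY-\int_0^\cdot\varphi(\Theta)dt$ is a local supermartingale. It is bounded below by $-\int_0^T\varphi(\Theta)dt$, which is integrable by Definition \ref{sol}. Therefore $\EE[X(T)\xi]\le Y(0)+\EE\int_0^T\varphi(\Theta)dt$, and this bound does not depend on $X$.
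\end{proof}

\section{A comparison theorem and the integrability criterion}

In this section $E_1=\{\eta_1\}$ and $E_2=\{\eta_2\}$, where $\eta_1,\eta_2\in L^2(\nu)$ are nonnegative and possibly unbounded. Define
\begin{equation}\label{forward}
\begin{cases}
d\Gamma(t)=\beta_1\Gamma(t)dB_1(t)+\int\eta_1\Gamma(t-)\,d\tN,&\Gamma(0)=1,\\
d\Lambda(t)=(\beta_1\Lambda(t)+\beta_2)dB_1(t)+\int(\eta_1\Lambda(t-)+\eta_2)\,d\tN,&\Lambda(0)=1,
\end{cases}
\end{equation}
and
\[
H=1+\Gamma(T)+|\Lambda(T)|.
\]
The process $\Gamma>0$ is the stochastic exponential in the closed formula of \cite{AHO}, without drift. Since $\EE\Lambda(t)=1$, the second equation is a mean-field adjoint equation of the kind used in \cite[Section 5]{AHO}. Lemma \ref{dom}, applied to $\Gamma$ and to $\Lambda$, gives
\begin{equation}\label{lower}
\EE[H|\xi|]\le C\,\cE(\xi).
\end{equation}

\subsection{Comparison of the densities}

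\begin{theorem}[Comparison Theorem]\label{comp}
For all $X\in\cX$ and $a>0$,
\[
\EE\big[(X(T)-Ca)_+\big]\le C\,\EE\big[(H-a)_+\big].
\]
\end{theorem}

\begin{proof}
\emph{Step 1: conditioning on the large jumps.} Let $G=\{\eta_1+\eta_2>1\}$. Then $\nu(G)$ and $\kappa_i=\int_G\eta_id\nu$ are finite. We condition on the finitely many points $(t_l,\zeta_l)$ of $N$ in $[0,T]\times G$, and write $\EE'$ and $\PP'$ for the conditional expectation and probability. By independence, $B$ and the restriction of $N$ to $G^c$ keep their law, and stochastic integrals with respect to them are unchanged. The constants below do not depend on the points.

Let $\Lambda^{t,x}$ solve the second equation in \eqref{forward}, started from $x$ at time $t$. Then
\[
\Lambda^{t,x}(T)=x\,\Gamma(t,T)+\Lambda^{t,0}(T),\qquad\Gamma(t,T)=\Gamma(T)/\Gamma(t)>0.
\]
Under $\PP'$ this process moves at time $t_l$ from $x$ to $J_l(x)=x+\eta_1(\zeta_l)x+\eta_2(\zeta_l)$. Between these times it has the generator
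\[
\mathcal Av=-(\kappa_1x+\kappa_2)v_x+\tfrac12(\beta_1x+\beta_2)^2v_{xx}+\int_{G^c}R_v(x,\eta_1x+\eta_2)\,d\nu,
\]
where $R_v(x,j)=v(x+j)-v(x)-jv_x(x)$.

Put
\[
\tilde X(t)=e^{-2\kappa_1t}X(t)+r(t),\qquad r(t)=2\kappa_2\int_t^Te^{\kappa_1(s-t)}ds.
\]
Then $\tilde X\ge0$, and its integrands satisfy \eqref{bounds} with $\tilde X$ in place of $X$. We have $r'=-\kappa_1r-2\kappa_2$ and $|\int_Gj\,d\nu|\le\kappa_1X(t-)+\kappa_2$. So between the times $t_l$ the drift of $\tilde X$ under $\PP'$ is at most $-(\kappa_1\tilde X+\kappa_2)$.

Let $x_0=1+r(0)$ and $\tilde\Lambda=\Lambda^{0,x_0}=\Lambda+(x_0-1)\Gamma$. Then $|\tilde\Lambda(T)|\le x_0H$.

\emph{Step 2: a second order comparison.} Let $\psi\ge0$ be smooth, nondecreasing and convex, with $\psi''$ bounded and nondecreasing. Put $v(t,x)=\EE'[\psi(\Lambda^{t,x}(T))]$. Then
\[
v_x=\EE'[\Gamma(t,T)\psi'(\Lambda^{t,x}(T))]\ge0,\qquad v_{xx}=\EE'[\Gamma(t,T)^2\psi''(\Lambda^{t,x}(T))]\ge0,
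\]
and $v_{xx}$ is bounded and nondecreasing in $x$. Between the times $t_l$, the functions $v,v_x,v_{xx}$ are jointly continuous, so the Markov property and It\^o's formula give $v_t+\mathcal Av=0$. Moreover $v(t_l-,x)=v(t_l,J_l(x))$. For $|j|\le J$,
\[
R_v(x,j)=j^2\int_0^1(1-s)v_{xx}(t,x+sj)ds\le R_v(x,J).
\]
By Step 1, $v(t,\tilde X(t))$ thus has nonpositive drift between the times $t_l$. It does not increase at $t_l$, because $\tilde X(t_l)\le J_l(\tilde X(t_l-))$. So it is a nonnegative local supermartingale, and $\EE'\psi(\tilde X(T))\le v(0,x_0)$. Taking for $\psi$ mollifications of $(x-a)_+^2$, we obtain
\begin{equation}\label{second}
\EE'\big[(\tilde X(T)-a)_+^2\big]\le\EE'\big[(\tilde\Lambda(T)-a)_+^2\big],\qquad a\ge0 .
\end{equation}

\emph{Step 3: reduction to first order.} Let $\bar H=\EE'H$, and put
\begin{align*}
g_1(t)&=\EE'\Gamma(t,T)=e^{-\kappa_1(T-t)}\prod_{t_l>t}(1+\eta_1(\zeta_l)),\\
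g_0(t)&=\EE'\Lambda^{t,0}(T)=\sum_{t_l>t}\eta_2(\zeta_l)g_1(t_l)-\kappa_2\int_t^Tg_1(s)ds .
\end{align*}
Then $0<g_1(t)\le e^{\kappa_1T}g_1(0)\le C\bar H$. Also $g_0(0)\le\EE'\Lambda(T)\le\bar H$, so the sum of nonnegative terms in $g_0(0)$ is at most $C\bar H$. Hence $|g_0(t)|\le C\bar H$ for all $t$.

The process $U=g_1\tilde\Lambda+g_0$ is the $\PP'$-martingale with terminal value $\tilde\Lambda(T)$. It satisfies $|U(0)|\le x_0\bar H$ and
\[
dU=\big(\beta_1(U-g_0)+\beta_2g_1\big)dB_1+\int_{G^c}\big(\eta_1(U(t-)-g_0)+\eta_2g_1\big)d\tN .
\]
By Gronwall's lemma, for every stopping time $\tau\le T$,
\begin{equation}\label{gron}
\EE'[U(T)^2\mid\cF_\tau]\le C\big(U(\tau)^2+\bar H^2\big).
\end{equation}

Suppose first that $a\ge\bar H$, and let $\tau=\inf\{t:U(t)>a\}$, with $\inf\emptyset=\infty$. Since $\eta_1+\eta_2\le1$ on $G^c$, we have $a\le U(\tau)\le Ca$ on $\{\tau\le T\}$. By \eqref{gron} and Doob's maximal inequality for the submartingale $(U-a/2)_+$,
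\[
\EE'\big[(U(T)-a)_+^2\big]\le Ca^2\,\PP'(\tau\le T)\le 2Ca\,\EE'\big[(U(T)-a/2)_+\big].
\]
We combine this with \eqref{second} and the inequality $4a(x-2a)_+\le(x-a)_+^2$ to get
\begin{equation}\label{first}
\EE'\big[(\tilde X(T)-2a)_+\big]\le C\,\EE'\big[(x_0H-a/2)_+\big].
\end{equation}
Suppose next that $a<\bar H$. By \eqref{second} at level $0$ and \eqref{gron} at $\tau=0$,
\[
\EE'\tilde X(T)\le C\bar H\le2C(\bar H-a/2).
\]
So \eqref{first} holds in this case too.

Finally, take expectations in \eqref{first}, replace $a$ by $2x_0a$, and use $X(T)=e^{2\kappa_1T}\tilde X(T)$.
\end{proof}

\subsection{The criterion}
For a law $F$ on $[0,\infty)$ let $\bar F(x)=F((x,\infty))$ and $F^*(u)=\inf\{x\geq0:\bar F(x)\le u\}$. We write $H^*$ for this function when $F$ is the law of $H$.

\begin{theorem}[Integrability criterion]\label{main}
Let $E_i=\{\eta_i\}$ with $0\le\eta_i\in L^2(\nu)$, and let $F$ be a probability law on $[0,\infty)$. The following are equivalent.
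\begin{itemize}
\item[(i)] $\int_0^1F^*(u)H^*(u)du<\infty$.
\item[(ii)] Every random variable with law $F$ belongs to $\LL$.
\item[(iii)] For all $n$, all $f,\varphi$ satisfying Assumption \ref{ass}, and all $\xi$ such that $|\xi|$ has law $F$, equation \eqref{bsde} has a unique solution with $Y\in\cD$.
\item[(iv)] For every $\xi$ with law $F$, equation \eqref{ext} has a solution with $Y$ of class (D) or bounded below.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\PP(A)\le u<1$, $X\in\cX$ and $a=H^*(u)$. Theorem \ref{comp} gives
\[
\EE[X(T)\one_A]\le Cau+C\,\EE[(H-a)_+]=C\int_0^uH^*(s)ds.
\]
The probability space is atomless, so there is a variable $\Upsilon$, uniform on $(0,1)$, with $H=H^*(\Upsilon)$ a.s.\ \cite[Appendix A.3]{FS}. Applying \eqref{lower} to $\one_{\Upsilon\le u}$, we obtain
\[
C^{-1}\int_0^uH^*(s)ds\le W(u)\le C\int_0^uH^*(s)ds .
\]
By Fubini's theorem, (i) is therefore equivalent to
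\begin{equation}\label{Wtest}
\int_0^\infty W(\bar F(x))dx<\infty .
\end{equation}

Now (i) implies (ii) by \eqref{cake}, and (ii) implies (iii) by Theorem \ref{exist}. Since $1\in\cX$, (iii) implies (iv). If (iv) holds, take $\xi=F^*(\Upsilon)$. By \eqref{lower} and Proposition \ref{nec},
\[
\int_0^1F^*(u)H^*(u)du=\EE[H\xi]\le C\,\cE(\xi)<\infty. \qedhere
\]
\end{proof}

By (ii), the same test, applied to the law of $\int_0^T|f(t,0,m_0)|dt$, is sufficient for the first condition in Assumption \ref{ass}(a).

\section{Applications}

We return to general sets $E_1,E_2$. Call a law $F$ \emph{solvable} if statement (iii) of Theorem \ref{main} holds for these data. We use two facts.
\begin{itemize}
\item Condition \eqref{Wtest} implies solvability, by \eqref{cake} and Theorem \ref{exist}.
\item If $F$ is solvable and $\eta_i\in E_i$, then (i) and \eqref{Wtest} hold for the singletons $\{\eta_1\},\{\eta_2\}$. Indeed, their extremal equation satisfies Assumption \ref{ass} for $E_1,E_2$, so (iv) holds for it.
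\end{itemize}

\subsection{Bounded weights}
Let $a_i=\sup_{\eta\in E_i}\|\eta\|_{L^\infty(\nu)}$ and $\mu=\beta_1\sqrt T$. For a function $w$ consider the moment condition
\begin{equation}\label{mom}
\int_0^\infty x\,w\big(\log(e^e+x)\big)F(dx)<\infty .
\end{equation}

\begin{theorem}\label{explicit}
Assume that $a_1$ and $a_2$ are finite.
\begin{itemize}
\item[(A)] Let $a_1=0$. Then $F$ is solvable if and only if \eqref{mom} holds with $w$ as follows.
\[
\begin{array}{c|l|l}
&\text{Lipschitz data}&w(\ell)\\\hline
1&\beta_1=0,\ a_2=0,\ \beta_2=0&1\\
2&\beta_1=0,\ a_2=0,\ \beta_2>0&\sqrt\ell\\
3&\beta_1=0,\ a_2>0&\ell/\log\ell\\
4&\beta_1>0,\ a_2=0&e^{\mu\sqrt{2\ell}}\\
5&\beta_1>0,\ a_2>0&e^{\mu\sqrt{2\ell}}\,\sqrt\ell/\log\ell
\end{array}
\]
\item[(B)] Let $a_1>0$, $c_*=\log(1+a_1)$ and $w_c(\ell)=\exp(c\ell/\log\ell)$. If \eqref{mom} holds with $w=w_c$ for some $c>c_*$, then $F$ is solvable. If $F$ is solvable, then \eqref{mom} holds with $w=w_c$ for every $0<c<c_*$.
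\end{itemize}
\end{theorem}

For scalar Brownian equations without a mean-field term, sufficiency in row 4 is due to Fan and Hu \cite{FH}.

\begin{proof}
Write $\ell=\log(1/u)$. All estimates are for sufficiently large $\ell$.

\emph{Step 1: upper bounds for $W$.} Let $q\ge2$ and $b\ge1$. Put $\beta=\beta_1\vee(\beta_2/b)$, $a=a_1\vee(a_2/b)$ and $\rho_i=\sup_{\eta\in E_i}\|\eta\|_2$. For $X\in\cX$,
\[
|\sigma|\le\beta(X+b),\qquad|j|\le\big(\eta_1\vee(\eta_2/b)\big)(X(t-)+b).
\]
For $|r|\le a$, Taylor's formula gives $|1+r|^q-1-qr\le\frac12q^2r^2(1+a)^q$. We apply It\^o's formula to $(X+b)^q$ and use Gronwall's lemma. Since $\EE[X(T)\one_A]\le\PP(A)^{1-1/q}\|X(T)\|_q$, this yields
\begin{equation}\label{upper}
W(u)\le2bu\exp\Big\{\frac\ell q+\frac{Tq}2\Big(\beta^2+\big(\rho_1^2+\rho_2^2b^{-2}\big)(1+a)^q\Big)\Big\}.
\end{equation}

In (A) we have $\rho_1=0$. Take $q=\ell$ in rows 1--3 and $q=\sqrt{2\ell}/\mu$ in rows 4 and 5. Take
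\[
b=1\ \text{(row 1)},\quad b=\sqrt\ell\ \text{(row 2)},\quad b=1\vee\frac{\beta_2}{\beta_1}\ \text{(row 4)},\quad b=\frac{2a_2q}{\log q}\ \text{(rows 3, 5)}.
\]
In rows 3 and 5 we have $(1+a)^q\le\sqrt q$, so $qb^{-2}(1+a)^q\to0$. The exponent in \eqref{upper} is thus $O(1)$ in rows 1--3 and $\mu\sqrt{2\ell}+O(1)$ in rows 4 and 5. In every row, $W(u)\le Cu\,w(\ell)$.

In (B) take $b=1\vee(a_2/a_1)$ and $q=(\log\ell-3\log\log\ell)/c_*$. Then $(1+a)^q=\ell/(\log\ell)^3$, and the exponent is $(c_*+o(1))\ell/\log\ell$. So $W(u)\le u\,w_c(\ell)$ for each $c>c_*$.

\emph{Step 2: lower bounds for $W$.} We prove these for suitable singletons $\{\eta_i\}\subset E_i$, chosen independently of $u$. Suppose that $p$ satisfies Lemma \ref{dom} with $\tau=0$ and $p(0)=1$, and that $\PP(p(T)\ge x)\ge u$. Then $W(u)\ge ux/C$. We use two elementary bounds. A standard normal variable exceeds $\sqrt{2\ell}-1$ with probability at least $e^{-\ell+\sqrt\ell}$. A Poisson variable of mean $\lambda$ equals $i\geq1$ with probability at least $e^{-\lambda}(\lambda/i)^i$.

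In rows 1, 2 and 4, the choices $p=1$, $p=1+\beta_2B_1$ and $p=\exp(\beta_1B_1(t)-\beta_1^2t/2)$ give $W(u)\ge u\,w(\ell)/C$.

In rows 3 and 5 choose $\eta_2\in E_2$, $\delta>0$ and a set $G$ with $0<\nu(G)<\infty$ and $\eta_2\ge\delta$ on $G$. Write $N_t=N([0,t]\times G)$. In row 3 take $p(t)=1+\delta(N_t-\nu(G)t)$. The event $N_T=\lfloor\ell/(2\log\ell)\rfloor$ has probability at least $u$, and on it $p(T)\ge w(\ell)/C$.

In row 5 use this process up to time $\varepsilon=\ell^{-1/2}$, and continue with $dp=\beta_1p\,dB_1$. The events
\[
N_\varepsilon=\Big\lfloor\frac{\sqrt\ell}{2\log\ell}\Big\rfloor\qquad\text{and}\qquad B_1(T)-B_1(\varepsilon)\ge\sqrt{T-\varepsilon}\,(\sqrt{2\ell}-1)
\]
are independent, with probabilities at least $e^{-\sqrt\ell}$ and $e^{-\ell+\sqrt\ell}$. Since $(\sqrt T-\sqrt{T-\varepsilon})\sqrt\ell$ is bounded, $p(T)\ge w(\ell)/C$ on their intersection. Thus $W(u)\ge u\,w(\ell)/C$ in all five rows.

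In (B) let $0<c<c_*$, and choose $\delta<a_1$ and $\vartheta\in(0,1)$ with $\vartheta\log(1+\delta)>c$. Choose $\eta_1\in E_1$ and a set $G$ of finite positive measure on which $\eta_1\ge\delta$. Take $p(t)=(1+\delta)^{N_t}e^{-\delta\nu(G)t}$. The event $N_T=\lfloor\vartheta\ell/\log\ell\rfloor$ has probability at least $u$. So $W(u)\ge u\,w_c(\ell)$.

\emph{Step 3: passage to moments.} Each $w$ under consideration is eventually nondecreasing and satisfies $w(\ell+1)\le Cw(\ell)$. So \eqref{mom} is equivalent to
\begin{equation}\label{tail}
\int^\infty\bar F(x)\,w(\log x)dx<\infty .
\end{equation}

Let $F$ be solvable. Then \eqref{Wtest} holds for the singletons of Step 2. As $W(u)\ge u$, the mean of $F$ is finite, so $\bar F(x)\le1/x$ for large $x$. Step 2 gives $W(\bar F(x))\ge\bar F(x)w(\log x)/C$, and \eqref{tail} follows.

For the converse, suppose that $W(u)\le Cu\,w(\log(1/u))$ for small $u$. Put $L=\log x$ and $L'=L+2\log w(L)+2\log L$. Distinguishing the cases $\bar F(x)\ge e^{-L'}$ and $\bar F(x)<e^{-L'}$, and using that $W$ is nondecreasing, we get for large $x$
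\begin{equation}\label{split}
W(\bar F(x))\le C\,w(L')\Big(\bar F(x)+\frac1{xL^2w(L)^2}\Big).
\end{equation}
In (A) we have $L'-L=O(\sqrt L)$, hence $w(L')\le Cw(L)$. So \eqref{tail} implies \eqref{Wtest}.

In (B) assume \eqref{tail} for $w_c$, and use \eqref{split} with $w=w_{c'}$, where $c_*<c'<c$. Then $L'/L\to1$, so $w_{c'}(L')\le\min\{w_c(L),w_{c'}(L)^2\}$ for large $L$. Again \eqref{Wtest} follows.
\end{proof}

\begin{example}
Let $\nu=\delta_1$, so that $K(t)$ is a number.

(a) Consider the recursive utility with driver $\beta_1|Z(t)|+\varepsilon\,\EE|K(t)|$, where $\beta_1>0$. For $\varepsilon=0$ it is defined for every terminal value in the class of row 4. For every $\varepsilon>0$, row 5 and Theorem \ref{main} give a terminal value $\xi\ge0$ in that same class for which no solution is of class (D) or bounded below.

(b) Consider the driver $a|K(t)|+b\,\EE|K(t)|$, where $a>0$ and $b\ge0$. Then $\Gamma(T)=(1+a)^{N_T}e^{-aT}$, with $N_T$ the number of jumps, and $\Lambda=(1+b/a)\Gamma-b/a$. So $H$ is comparable to $(1+a)^{N_T}$, and the test of Theorem \ref{main} becomes
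\[
\sum_{i\ge0}(1+a)^i\int_0^{\PP(N_T\ge i)}F^*(u)du<\infty .
\]
This also decides the laws that lie between the two conditions in (B).
\end{example}

\subsection{Optimality of square integrability}

\begin{theorem}\label{L2}
Let $E_1=\{\eta\ge0:\|\eta\|_2\le\rho\}$ with $\rho>0$, and assume that $\nu$ is not purely atomic. Then $F$ is solvable if and only if it has a finite second moment.
\end{theorem}

\begin{proof}
Sufficiency follows from $L^2\subset\LL$. Suppose that $F^*\notin L^2(0,1)$. By the converse of H\"older's inequality there is $g\ge0$ in $L^2(0,1)$ with $\int_0^1F^*g\,du=\infty$. By the Hardy--Littlewood inequality we may take $g$ nonincreasing.

Choose a set $G$ with $0<\nu(G)<\infty$ on which $\nu$ has no atoms. Choose $\eta_1$, vanishing outside $G$, whose law under $\nu(\cdot\cap G)/\nu(G)$ is that of $\delta g$ under Lebesgue measure. For small $\delta>0$ we have $\eta_1\in E_1$. Take any $\eta_2\in E_2$.

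With some probability $\pi>0$, we have $B_1(T)\ge0$ and $N$ has exactly one point $(t_1,\zeta_1)$ in $[0,T]\times G$. Given this event, $\zeta_1$ has law $\nu(\cdot\cap G)/\nu(G)$, and $H\ge\Gamma(T)\ge c\,\eta_1(\zeta_1)$ for a constant $c>0$. So $H^*(\pi u)\ge c\delta g(u)$ for a.e.\ $u$, and
\[
\int_0^1F^*H^*du\ge\pi\int_0^1F^*(\pi u)H^*(\pi u)du\ge\pi c\delta\int_0^1F^*g\,du=\infty .
\]
Hence $F$ is not solvable.
\end{proof}

\section{Appendix}

\subsection{Non-uniqueness in the ordinary class (D)}
Let $n=d=1$, $f=\beta_1z$ with $\beta_1>0$, and $\xi=0$. For $t<T$ put
\[
Y(t)=\Big(1-\frac tT\Big)^{\beta_1}\exp\Big\{\int_0^t\frac{dB(s)}{T-s}-\frac12\int_0^t\frac{ds}{(T-s)^2}\Big\},\qquad Z(t)=\frac{Y(t)}{T-t},\qquad K=0 .
\]
Then $dY=-\beta_1Z\,dt+Z\,dB$. In the time scale $r=\int_0^t(T-s)^{-2}ds$, the exponential factor is $\exp(\tilde B(r)-r/2)$ for a Brownian motion $\tilde B$. So $Y(t)\to0=:Y(T)$ and $\int_0^TZ^2dt<\infty$ a.s.

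The process $Y$ is a nonnegative supermartingale, and $\sup_{s\le t}Y(s)$ is integrable for each $t<T$. For every stopping time $\tau$,
\[
\EE[Y(\tau)\one_{\tau>t}]\le\EE Y(t)=(1-t/T)^{\beta_1}.
\]
Hence $Y$ is of class (D). It is a second solution besides the zero solution.

\begin{thebibliography}{99}
\bibitem{AHO} N. Agram, Y. Hu, B. \O ksendal, Mean-field backward stochastic differential equations and applications, arXiv:1801.03349.
\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, Stochastics Stochastics Rep. 60 (1997).
\bibitem{Be} V. Bentkus, On Hoeffding's inequalities, Ann. Probab. 32 (2004).
\bibitem{BR} J. Bergenthum, L. R\"uschendorf, Comparison of semimartingales and L\'evy processes, Ann. Probab. 35 (2007).
\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, Stochastic Process. Appl. 108 (2003).
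\bibitem{BHT} R. Buckdahn, Y. Hu, S. Tang, Uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values, arXiv:1805.06246.
\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, Stochastic Process. Appl. 119 (2009).
\bibitem{Bu} D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. 1 (1973).
\bibitem{FH} S. Fan, Y. Hu, Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case, arXiv:1904.02761.
\bibitem{FHT} S. Fan, Y. Hu, S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233.
\bibitem{FG} C. Feng, C. Garry, Well-posedness of fully coupled McKean--Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.
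\bibitem{FS} H. F\"ollmer, A. Schied, Stochastic Finance, 4th ed., De Gruyter, 2016.
\bibitem{HT} Y. Hu, S. Tang, Existence of solution to scalar BSDEs with weakly $L^{1+}$-integrable terminal values, arXiv:1704.05212.
\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.
\bibitem{JLS} W. Jiang, J. Li, Y. Shen, General mean-field BSDEs with integrable terminal values, arXiv:2510.11067.
\bibitem{JLS2} W. Jiang, J. Li, Y. Shen, Mean-field BSDEs with jumps under quadratic-exponential growth, arXiv:2611.13051.
\bibitem{KMP} T. Klein, Y. Ma, N. Privault, Convex concentration inequalities and forward-backward stochastic calculus, Electron. J. Probab. 11 (2006).
\bibitem{KP} T. Kruse, A. Popier, $L^p$-solution for BSDEs with jumps in the case $p<2$, arXiv:1701.09071.
\bibitem{Li} J. Li, Mean-field forward and backward SDEs with jumps. Associated nonlocal quasi-linear integral-PDEs, arXiv:1702.05213.
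\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990).
\bibitem{RTY} Z. Ren, N. Touzi, J. Yang, Nonlinear predictable representation and $L^1$-solutions of backward SDEs and second-order backward SDEs, arXiv:1808.05816.
\bibitem{TL} S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, SIAM J. Control Optim. 32 (1994).
\bibitem{Yao} S. Yao, $L^p$ solutions of backward stochastic differential equations with jumps, Stochastic Process. Appl. 127 (2017).
\bibitem{L1J} $L^1$ solutions to scalar BSDEs with Poisson jumps, preprint, arXiv:2612.30421.
\end{thebibliography}

\end{document}
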